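\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Gse}{G_{se}}
\newcommand{\Gmc}{G_{mc}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}
\title{Kinetic Self-Assembly of Complete Rectilinear Tile Sets:\\ Exact Steady State, and a Threshold Theorem on Striped Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We analyze the Kinetic Tile Assembly Model (kTAM) on a bounded surface, in the version where any tile may land on any empty location and any non-seed tile may fall off. We consider ``complete rectilinear'' tile sets, which have exactly one tile type for each pair of west and south glues. Their steady state factors exactly: the occupied locations form an Ising model, and the tiles on them carry out the intended computation with independent noise. Hence, for any fixed physical parameters and number of glues, steady-state probabilities on an $n\times n$ surface can be estimated to additive error in randomized polynomial time. We then study the dynamics on a tube of $N$ locations, whose adhesion varies in stripes $\Theta(\log N)$ layers apart. If the bond energy is a large enough constant and the concentration is at the melting point, then the kTAM approaches its steady state in polynomial time from every configuration, whatever the tiles compute. Together with G\'acs's reliable cellular automaton, this gives a threshold theorem: on striped tubes, one fixed tile set, at one fixed bond energy and concentration, performs arbitrarily large computations reliably in polynomial time. We do not prove the time bound for surfaces without stripes.
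\end{abstract}

\section{Introduction}
Algorithmic self-assembly has two standard models, both due to Winfree~\cite{winfree}. In the Abstract Tile Assembly Model (aTAM), a tile binds only where it fits, and it stays there. In the Kinetic Tile Assembly Model (kTAM), tiles attach whether or not they fit, and they detach at a rate that depends on how well they are held. Tile sets are designed in the first model, but DNA tiles behave more like the second. One would like to prove that a design still works there.

Sterling~\cite{sterling} brought model checking to this area. He expressed the aTAM on a bounded surface in temporal logic, and showed that a rectilinear system on an $n\times n$ surface can be verified by examining $\mathcal{O}(n^2)$ of its exponentially many configurations. He singled out error-correcting tile sets as hard to analyze, and left verification in the kTAM open. His reduction does not carry over directly. In the kTAM every configuration is reachable, growth can run backward, and holes open inside finished regions. Moreover, at a fixed temperature a large assembly contains a constant density of errors, so they cannot be treated as rare events.

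This paper analyzes the kTAM without discarding any of these behaviors. We work on a bounded surface, as in~\cite{sterling}, and allow tiles to land anywhere on it. We assume that the tile set is \emph{complete rectilinear}: every pair of west and south glues belongs to exactly one tile type.

In Section~\ref{section:ising} we determine the steady state of such a system. One can sample it by drawing a set of locations from an Ising model, and then tiling that set in a single pass with independent copying errors. The Ising model depends on the tile set only through the number of glues. This is a stochastic counterpart of Sterling's reduction. For fixed physical parameters and a fixed number of glues, it gives a randomized polynomial-time algorithm that estimates steady-state probabilities on the square to additive error. It also identifies the exact \emph{melting point}, the concentration at which growth and melting balance.

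A steady state is of little use if it takes exponential time to reach. That is a real danger for an error-correcting tile set, which protects a wrong answer as carefully as a right one. In Section~\ref{section:mixing} we prove polynomial-time convergence under three conditions. The bond energy is a sufficiently large constant, the concentration is at the melting point, and the surface is a tube of $N$ locations whose adhesion is perturbed once every $\Theta(\log N)$ layers. These stripes treat all tile types alike, and carry no information about the computation. Their purpose is to keep the growth front flat.

In Section~\ref{section:threshold} we show, under the same conditions, that the errors left in the assembly are of the kind that G\'acs's cellular automaton~\cite{gacs} corrects. This yields our main result. \emph{On striped tubes, a single tile set, at a single bond energy and concentration, performs computations of unbounded size with high probability in polynomial time.} The guarantee holds from every initial configuration, so the system also recovers from any damage that spares the seed.

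Polynomial-time verification of unique assembly in the aTAM goes back to Adleman \emph{et al.}~\cite{adleman}; see also~\cite{doty}. The closest work on the kTAM concerns proofreading~\cite{proofreading,chengoel,healing}. Chen and Goel~\cite{chengoel} assemble an $n\times n$ pattern reliably using blocks of side $\mathcal{O}(\log n)$. Their running time is nearly linear and they need no stripes, but their tile set and bond energy grow with $n$, and they analyze a simplified kinetics. Chalk \emph{et al.}~\cite{chalk} study tile computations that are thermodynamically favored, in a model without rates. We know of no earlier threshold theorem, in any version of the kTAM, with the tile set and the physical parameters all fixed.

Several of our ideas have precedents. The correspondence between noisy cellular automata and Gibbs measures is classical~\cite{lms}; our factorization extends it to configurations with empty locations. Computing by an unbiased walk that builds and erases a history is due to Bennett~\cite{bennett}, and a similar walk underlies the sampler of Sinclair and Jerrum~\cite{sinclair}. Pinning an Ising interface to a line appears in Abraham~\cite{abraham}. The proofs use Peierls's argument~\cite{friedli}, chessboard estimates~\cite{fils}, disagreement percolation~\cite{vdb}, canonical paths~\cite{martinelli}, and block updates like those used for kinetically constrained models~\cite{kcm}.

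\section{Background}
\subsection{Tile self-assembly background}
Let $\Sigma$ be a set of $q\geq2$ glues, all of strength 1. A tile type has a glue on each side. The west and south glues are its \emph{inputs}, and the east and north glues are its \emph{outputs}. A tile set is \emph{complete rectilinear} if each element of $\Sigma^2$ is the input pair of exactly one tile type. The outputs are arbitrary. Any set of strength-1 tile types with distinct input pairs can be completed by adding types.

The west and south neighbors of a location are its \emph{parents}, and it is their \emph{child}. We use two kinds of surface $\Lambda$, and write $N=|\Lambda|$.
\begin{enumerate}
\item The \emph{square} is $\Lambda=\{1,\ldots,n\}^2$. The seed occupies the locations $(0,i)$ and $(i,0)$ for $1\leq i\leq n$.
\item The \emph{tube} is the square lattice rolled up along a diagonal. Its locations are the pairs $(x,y)\in\mathbb{Z}_{2w}\times\mathbb{Z}$ with $x\equiv y\pmod 2$, where $w\geq2$. The west and south parents of $(x,y)$ are $(x-1,y-1)$ and $(x+1,y-1)$. \emph{Layer} $y$ consists of the $w$ locations with second coordinate $y$. The seed occupies layer 0, and $\Lambda$ consists of layers $1,\ldots,L$.
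\end{enumerate}
The seed tiles are arbitrary and never detach. No tile attaches outside $\Lambda$. In the aTAM at temperature 2, such a system has a unique terminal assembly, in which every tile of $\Lambda$ matches both parents.

A \emph{configuration} $\alpha$ is a partial assignment of tile types to $\Lambda$. Its \emph{shape} is its domain. In this paper, the \emph{kTAM} is the following continuous-time Markov chain on configurations. Each tile type lands on each empty location of $\Lambda$ at rate $e^{-\Gmc}$. A tile at $v$ that matches $b$ of its neighbors leaves at rate $e^{-b\Gse-a(v)}$. Here $\Gse>0$ is the bond energy, $e^{-\Gmc}$ is the concentration, and $a(v)$ is the \emph{adhesion} of the surface. A surface is \emph{plain} if $a=0$.

On a plain surface these are Winfree's rates. His version follows only the assembly that contains the seed. Ours also lets tiles nucleate elsewhere on the surface, and a piece that becomes disconnected stays until its tiles leave. All our results concern this version.

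\subsection{Model checking background}
Let $b(\alpha)$ count the matching adjacent pairs of tiles with at least one member in $\Lambda$. The kTAM is irreducible, and is reversible with respect to its \emph{steady state}
\[
\pi(\alpha)\ \propto\ \exp\Big(\Gse\, b(\alpha)-\sum_{v\in\operatorname{dom}\alpha}(\Gmc-a(v))\Big).
\]
As in~\cite{sterling}, an atomic proposition asserts that a location is empty, or that it holds a given tile type. A \emph{property} $\varphi$ is a Boolean circuit over the atomic propositions. Two basic queries of stochastic model checking~\cite{csl} ask for $\pi(\varphi)$, and for the probability that $\varphi$ holds at time $t$.

The \emph{relaxation time} $\trel$ is the least number such that $\Var_\pi(f)\leq\trel\,\mathcal{E}(f)$ for all real functions $f$, where
\[
\mathcal{E}(f)=e^{-\Gmc}\sum_{\alpha\to\beta}\pi(\alpha)\big(f(\beta)-f(\alpha)\big)^2
\]
and the sum is over single-tile additions. From any initial configuration, the law at time $t$ is within $e^{-t/\trel}/\pi_{\min}$ of $\pi$ in total variation~\cite{levin}. For fixed $q$ and bounded parameters, $\pi_{\min}=\min_\alpha\pi(\alpha)\geq e^{-\mathcal{O}(N)}$.

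Finally, a random set $O$ is \emph{$\varepsilon$-bounded} if $\Pr[U\subseteq O]\leq\varepsilon^{|U|}$ for every finite set $U$. This is the usual way to describe noise that need not be independent~\cite{capuni}.

\section{Interpreting the kTAM in the Ising model}\label{section:ising}
\subsection{The steady state}
Define
\[
\lambda=\frac{e^{\Gse}+q-1}{q},\qquad J=\tfrac12\ln\lambda,\qquad h=2\ln(e^{\Gse}+q-1)-\Gmc .
\]
An edge of the lattice is \emph{broken} if exactly one of its endpoints is occupied. For a shape $A$, let $d(A)$ count the broken edges that have an endpoint in $\Lambda$, and put
\[
\nu(A)\ \propto\ \exp\Big(-J\,d(A)+\sum_{v\in A}(h+a(v))\Big).
\]
This is a ferromagnetic Ising model. We call $h=0$ the \emph{melting point}. It refines the familiar rule of thumb $\Gmc=2\Gse$.

\begin{theorem}\label{theorem:factor}
Consider a complete rectilinear tile set on a square or a tube, with any parameters and any adhesion.
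\begin{enumerate}
\item Under $\pi$, the shape has law $\nu$. Given the shape, the tiles can be generated parents first, with an independent random choice for each input glue. If the corresponding parent is occupied, the glue is copied from the facing output with probability $1-1/\lambda$. In all other cases it is drawn uniformly from $\Sigma$.
\item Fix the configuration outside a set $R\subseteq\Lambda$, and suppose that no location of $R$ has an occupied child outside $R$. Then the conditional law of the shape in $R$ is $\nu$, conditioned on the shape outside $R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $R$ be as in the second statement; the first is the case $R=\Lambda$. Every bond that involves $R$ is at an input of a tile in $R$. By completeness, choosing a tile is the same as choosing its two inputs freely.

An input that faces an empty location has weight 1 for each glue. This is $q$ times the probability assigned by the procedure. An input that faces a tile has weight $e^{\Gse}$ for the matching glue and 1 for the others. This is $q\lambda$ times the probability assigned by the procedure, since $q\lambda(1-1/\lambda+1/(q\lambda))=e^{\Gse}$.

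Let $e(A)$ count the edges that meet $\Lambda$ and have both endpoints occupied. Up to a factor determined outside $R$, the weight of a configuration with shape $A$ is therefore
\[
\lambda^{e(A)}\prod_{v\in A}q^2e^{-\Gmc+a(v)}
\]
times the probability that the procedure generates its tiles in $R$. Counting occupied endpoints of edges gives $2e(A)+d(A)=4|A|+\mathrm{const}$. So the displayed expression is proportional to $\nu(A)$. \qed
\end{proof}

\subsection{Steady-state model checking}
\begin{theorem}\label{theorem:check}
Fix $q$, and fix any parameters with $e^{\Gse}$ and $e^{\Gmc}$ rational. There is a randomized algorithm that takes a complete rectilinear tile set with $q$ glues, a seed for the plain $n\times n$ square, a property $\varphi$ and $\delta>0$, and with probability at least $3/4$ returns $\pi(\varphi)$ to within $\delta$. It runs in time polynomial in $n$, $|\varphi|$ and $1/\delta$.
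\end{theorem}
\begin{proof}
By Theorem~\ref{theorem:factor}, it suffices to sample $\nu$ to within $\delta/2$ in total variation. We then tile $\mathcal{O}(\delta^{-2})$ sampled shapes and evaluate $\varphi$ on each.

If $h\neq0$, the heat-bath dynamics of the Ising model on a square has a spectral gap bounded below uniformly in the size and the boundary condition~\cite{mos,schonmann,martinelli}. Running it gives the sampler.

If $h=0$, we sample the locations in row-major order. At each stage, the decided locations and the exterior form a connected set. Contract this set to one vertex, changing the sign of the couplings to its empty members. The result is a planar Ising model with no field, whose partition function is computable in polynomial time~\cite{barahona}. This gives each conditional probability. \qed
\end{proof}

\section{Polynomial convergence on striped tubes}\label{section:mixing}
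Theorem~\ref{theorem:factor} does not say that the shape \emph{evolves} as an Ising model. The rate at which a hole closes, for example, depends on whether some tile fits all the glues around it. We avoid this dependence by using only changes made from the open end of the assembly. To make such changes cheaply we need a flat growth front.

\begin{definition}
A \emph{striped system} is a complete rectilinear tile set on a tube, with any seed, such that:
\begin{enumerate}
\item $J\geq120$ and $h=0$;
\item $L=(m+1)B-1$, where $m\geq1$, the \emph{period} $B\geq3$ is odd, and $20\ln N\leq B\leq w$;
\item with $\kappa=J/4$, the adhesion is $\kappa$ on the layers $y\equiv(B-1)/2\pmod B$, is $-\kappa$ on the layers $y\equiv(B+1)/2\pmod B$, and is zero elsewhere.
\end{enumerate}
\end{definition}
The first condition involves only $q$, $\Gse$ and $\Gmc$. We have not tried to optimize the constants.

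\begin{theorem}\label{theorem:mixing}
Every striped system has $\trel\leq e^{CB}$, where $C$ depends only on $q$ and $\Gse$. In particular, if $B=\mathcal{O}(\log N)$, then from every initial configuration the kTAM is within $\delta$ of its steady state at all times $t\geq N^{\mathcal{O}(1)}\log(2/\delta)$.
\end{theorem}

The proof is in the Appendix. The idea is that the front rests on a stripe, and by symmetry it is about as likely to retreat to the previous stripe as to advance to the next. Either move can be made by sweeping around the tube, against an energy barrier of only $\mathcal{O}(B)$. After polynomially many moves the front has returned to the seed, and the initial configuration has been erased.

For striped systems with $B=\mathcal{O}(\log N)$, this also answers the second model checking query. The probability that $\varphi$ holds at time $t$ can be estimated to additive error in polynomial time even if $t$ is given in binary, because a simulation may stop at the time given by Theorem~\ref{theorem:mixing}.

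\section{A threshold theorem on striped tubes}\label{section:threshold}
It remains to see what the steady state has computed. The \emph{completion} $\overline\alpha$ of a configuration $\alpha$ is obtained by filling its empty locations, parents first, each with the tile that matches both parents. A \emph{fault} is a location whose tile in $\overline\alpha$ fails to match a parent.

\begin{theorem}\label{theorem:faults}
Consider a striped system, and let $1\leq k\leq m$ and $\varepsilon=4\lambda^{-1/32}$. There is an event $\mathcal{G}$, with $\pi(\mathcal{G})\geq1-k/(m+1)-1/N$, that has the following properties.
\begin{enumerate}
\item On $\mathcal{G}$, every connected set of empty locations that meets layers $1,\ldots,kB$ spans at most $3B$ layers.
\item For every set $U$ of locations in layers $1,\ldots,kB$,
\[
\pi(\mathcal{G}\textrm{ holds and every location of $U$ is a fault})\leq\varepsilon^{|U|}.
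\]
\end{enumerate}
\end{theorem}
The proof is in the Appendix. Note that $\varepsilon$ does not depend on the size of the tube, and tends to 0 as $\Gse$ grows.

We combine this with the following form of G\'acs's theorem on reliable computation. All cellular automata here are one-dimensional, with nearest-neighbor rules.

\begin{proposition}[G\'acs~\cite{gacs}]\label{proposition:gacs}
For every cellular automaton $D$ there are a cellular automaton $M$ and $\varepsilon_0>0$ with the following property. Fix $\delta>0$. For each $n$ there are integers $Q,H=n^{o(1)}$, an encoding of the states of $D$ by blocks of $Q$ states of $M$, and a decoding map on such blocks. Suppose that $M$ starts from the encoding of a configuration of $D$ on a ring of $n$ cells, and that the set of space-time points at which $M$ disobeys its rule is $\varepsilon_0$-bounded. Then, with probability at least $1-\delta$, the configuration of $M$ after $nH$ steps decodes to that of $D$ after $n$ steps.
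\end{proposition}

\begin{theorem}\label{theorem:threshold}
For every cellular automaton $D$ there are a complete rectilinear tile set and constants $\Gse$, $\Gmc$ and $c$ with the following property. Fix $\delta>0$, and let $n$ be even and sufficiently large. There is a striped tube, with $n^{2+o(1)}$ locations and period $\mathcal{O}(\log n)$, on which the kTAM simulates $n$ steps of $D$ on a ring of $n$ cells, in this sense:
\begin{enumerate}
\item the input is encoded cell by cell in the seed;
\item each cell of the output is decoded from a window of $n^{o(1)}$ locations;
\item from every initial configuration, and at each time $t\geq n^c$, the whole output is correct with probability at least $1-\delta$.
\end{enumerate}
The tube, the windows and the code do not depend on the input.
\end{theorem}
Taking $D$ to be universal gives one tile set for all computations.

\begin{proof}
Take $M$ and $\varepsilon_0$ from Proposition~\ref{proposition:gacs}. The glues are the pairs of states of $M$. The tile with west glue $(s_1,s_2)$ and south glue $(s_3,s_4)$ has both outputs equal to
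\[
\big(M(s_1,s_2,s_3),\,M(s_2,s_3,s_4)\big).
\]
Read the output at $(x,y)$ as the states of cells $x$ and $x+1$ at time $y$. A full tiling is then a history of $M$ on a ring of $2w$ cells, which disobeys the rule only at faults. Each location holds two cells, so an $\varepsilon$-bounded set of faults gives a $\sqrt\varepsilon$-bounded set of violations. Choose $\Gse$ so that $J\geq120$ and $4\lambda^{-1/32}\leq\varepsilon_0^2$, and choose $\Gmc$ so that $h=0$.

Take $Q$ and $H$ for error $\delta/4$. Let $w=nQ/2$, let $B$ be the least odd integer above $60\ln n$, and put $k=\lceil nH/B\rceil$ and $m=\lceil4k/\delta\rceil$. Then $N=n^{2+o(1)}$, so for large $n$ this is a striped system.

Draw $\alpha$ from $\pi$. Let $\xi$ be $\overline\alpha$ if $\mathcal{G}$ holds, and the fault-free tiling otherwise. By Theorem~\ref{theorem:faults}, the faults of $\xi$ in the first $kB$ layers are $\varepsilon_0^2$-bounded. So layer $nH$ of $\xi$ decodes correctly with probability at least $1-\delta/4$. Also, $\mathcal{G}$ fails with probability at most $\delta/4+1/N$.

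On $\mathcal{G}$, a chain of empty ancestors starting in layer $nH$ has at most $3B$ locations. Hence the value of $\overline\alpha$ at a location of that layer is determined by $\alpha$ within distance $3B$. Each block can therefore be decoded from a window of $\mathcal{O}((Q+B)B)=n^{o(1)}$ locations. Finally, by Theorem~\ref{theorem:mixing}, the law at any time $t\geq n^c$ is within $\delta/4$ of $\pi$. \qed
\end{proof}

\section{Conclusion and future work}
For complete rectilinear tile sets, the steady state of the kTAM separates the shape of an assembly from the computation it carries. On striped tubes at the melting point, this separation is enough to control the dynamics, and to prove that a fixed chemistry can compute reliably at every scale. Three problems remain.
\begin{description}
\item[Remove the stripes] Theorems~\ref{theorem:factor} and~\ref{theorem:check} do not use them. The other theorems do, because on a plain tube one expects the front to wander over about $\sqrt w$ layers. We conjecture that polynomial convergence still holds there.
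\item[Reduce running time] Our exponent is very large, and the front moves by diffusion. Growth at constant speed would require $h>0$ bounded away from zero, where errors are no longer erased by melting.
\item[Verify other systems] Our factorization does not apply to incomplete tile sets, or to the single-assembly kTAM. Extending it would bring existing proofreading schemes within reach of the same analysis.
\end{description}

\appendix
\section{Estimates for the shape}
Throughout the Appendix we fix a striped system, and put
\[
\rho=e^{-J/16}=\lambda^{-1/32},\qquad \ell=\lfloor B/4\rfloor,\qquad \eta=N^{-10}.
\]
The assumptions give $6\rho\leq e^{-5}$, $\ell\geq4\ln N$ and $N\geq mB^2\geq1000m$. In particular, $8N(6\rho)^\ell\leq\eta$.

We regard all layers $y\leq0$ as occupied, and all layers $y>L$ as empty. To \emph{draw the shape in $R$} means to sample $\nu$, given a fixed shape outside $R\subseteq\Lambda$. The result depends only on the states of the neighbors of $R$, and is stochastically increasing in them~\cite{friedli}.

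\subsection{Contours and islands}
\emph{Level} $y$ is the cycle of $2w$ edges between layers $y$ and $y+1$. It is a \emph{stripe} if $y\equiv(B-1)/2\pmod B$. A \emph{line} is a path $(x+i,y+i)_{i\in\mathbb{Z}}$ or $(x-i,y+i)_{i\in\mathbb{Z}}$. The $2w$ lines partition the edges, each line meets each layer once, and each location is on two lines.

Write $\partial S$ for the set of edges with exactly one endpoint in $S$. A \emph{contour} is a finite minimal edge cut of the infinite tube. By planar duality it is a simple cycle in the dual graph. So at most $3^k$ contours of length $k$ contain a given edge, and consecutive edges of a contour lie in equal or adjacent levels.

\begin{lemma}\label{lemma:cut}
Let $\partial S$ be finite and $r\leq2w$. Let $P\subseteq S$ and $P'$, disjoint from $S$, be connected sets that each meet at least $r+1$ layers. Then $\partial S$ contains a contour of length at least $r$ that separates $P$ from $P'$.
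\end{lemma}
\begin{proof}
A minimal subset of $\partial S$ that separates $P$ from $P'$ is a contour. If it had fewer than $r$ edges, it would avoid a level that meets $P$, a level that meets $P'$, and a line. These would connect $P$ to $P'$. \qed
\end{proof}

Suppose $S\subseteq R$ lies within $3B$ consecutive layers. Every line through $S$ has at least two edges in $\partial S$, so $S$ has at most $|\partial S|/4$ locations in each layer. At most six of these layers have nonzero adhesion. \emph{Flipping} $S$, that is, exchanging occupied and empty on $S$, changes the status of exactly the edges of $\partial S$. If they were all broken, the flip multiplies $\nu$ by at least $e^{(J-6\kappa/4)|\partial S|}\geq\rho^{-8|\partial S|}$. Flipping is injective. Hence, when the shape is drawn in $R$, any such sets $S_1,\ldots,S_r$ with disjoint boundaries satisfy
\begin{equation}\label{equation:flip}
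\Pr[\textrm{all edges of }\partial S_1,\ldots,\partial S_r\textrm{ are broken}]\leq\prod_i\rho^{8|\partial S_i|}.
\end{equation}

A \emph{cluster} is a connected component of the occupied locations, or of the empty locations. The \emph{hull} of a finite cluster is its union with the finite components of its complement. The hull spans the same layers as the cluster. An \emph{island} in $R$ is a finite cluster that spans at most $3B$ layers and whose hull lies in $R$. Its \emph{coast} is the boundary of its hull. Every edge of the coast is broken, and has an endpoint in the island.

\begin{lemma}\label{lemma:islands}
Draw the shape in any set $R$. Then the union of the coasts of all islands is $\rho$-bounded, and each location belongs to an island with probability at most $\rho$.
\end{lemma}
\begin{proof}
A coast determines its hull. The complement of a hull has one or two components. So a coast is either one contour, or two contours that each cross every line. We count the possible coasts of size $k$ through a given edge. If there are two contours, then $k\geq4B$, and the second one crosses a fixed line at one of at most $6B+1\leq2k$ edges. There are at most $k$ ways to divide the length between the two. So the count is at most $(1+2k^2)3^k\leq9^k$.

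The coasts of distinct empty islands are disjoint. Suppose they cover an edge set $U$. Those that meet $U$ have total size at least $|U|$, and can be assigned to distinct edges of $U$ that they contain. By~(\ref{equation:flip}), this has probability at most
\[
\rho^{4|U|}\Big(1+\sum_{k\geq1}9^k\rho^{4k}\Big)^{|U|}\leq(2\rho^4)^{|U|}.
\]
The same holds for occupied islands. If the two kinds together cover $U$, then one kind covers at least half of it. For nonempty $U$, this has probability at most $2\cdot2^{|U|}(2\rho^4)^{|U|/2}\leq\rho^{|U|}$.

An island with a coast of size $k$ spans at most $2k$ layers. This follows from Lemma~\ref{lemma:cut} if $k<2w$, and from $3B\leq2k$ otherwise. If the island contains $v$, its coast therefore contains one of the first $2k$ edges above $v$ on a fixed line. So $v$ is in an island with probability at most $\sum_k2k\,9^k\rho^{8k}\leq\rho$. \qed
\end{proof}

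Call $R\subseteq\Lambda$ a \emph{pocket} if it lies within $3B$ consecutive layers, all its outside neighbors are empty, and its complement has no finite component. Every occupied cluster that meets a pocket is an island in it.

\begin{lemma}\label{lemma:pocket}
Draw shapes $A$ and $A'$ independently in pockets $R$ and $R'$. With probability at least $1-\eta$, no connected subset of $(A\cap R)\cup(A'\cap R')$ meets $\ell+1$ layers.
\end{lemma}
\begin{proof}
Let $S$ be the union of the hulls of the occupied islands of both shapes. Then $\partial S$ lies in the union of two independent $\rho$-bounded sets, so it is $2\rho$-bounded. If the conclusion fails, Lemma~\ref{lemma:cut} gives a contour of length at least $\ell$ in $\partial S$. At most $4N$ edges meet $\Lambda$, so the probability is at most $4N\sum_{k\geq\ell}(6\rho)^k\leq\eta$. \qed
\end{proof}

\subsection{The front rests on a stripe}
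For $0\leq j\leq m+1$, the \emph{band} $I_j$ consists of layers $jB-\ell,\ldots,jB$. A band is \emph{clear} if no occupied path inside it joins its bottom and top layers. Thus $I_0$ is never clear, and $I_{m+1}$ always is.

\begin{lemma}\label{lemma:half}
Let $1\leq j\leq m$. Let $\mu$ be the law of the shape drawn strictly between layers $(j-1)B$ and $(j+1)B$, with everything below occupied and everything above empty. Then $\mu(I_j\textrm{ is clear})\geq1/2-\eta$.
\end{lemma}
\begin{proof}
The reflection $y\mapsto2jB-y$ negates the adhesion. Combined with the exchange of occupied and empty, it therefore preserves $\mu$. We call this the \emph{mirror symmetry}. Two of the levels $(j-1)B,\ldots,(j+1)B-1$ are stripes. Call the others, and their edges, \emph{ordinary}.

\smallskip\noindent\emph{Step 1: for every set $Y$ of ordinary levels,}
\begin{equation}\label{equation:levels}
\mu(\textrm{all edges of the levels in }Y\textrm{ are broken})\leq(2\rho)^{2w|Y|}.
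\end{equation}
If $|Y|\geq2$, form $\lfloor|Y|/2\rfloor$ disjoint pairs of levels. Each pair is the boundary of the set of layers between them, so~(\ref{equation:flip}) gives the bound.

Now let $Y=\{y\}$. If all of level $y$ is broken, one of its layers is full and the other is empty. If layer $y$ is the empty one, then all its locations belong to islands, and the whole level lies in their coasts. By Lemma~\ref{lemma:islands} this has probability at most $\rho^{2w}$.

Let $E$ be the remaining event, that layer $y$ is full and layer $y+1$ is empty. By mirror symmetry we may assume that one of the two stripes lies below level $y$. Let $s$ be the nearest one below, and let $z$ be the number of empty locations in layer $s$. Given $E$, each of them belongs to an island between the full layers $(j-1)B$ and $y$. So $\mathbb{E}[z\mid E]\leq\rho w\leq w/4$.

Divide the adhesion of each location in layers $s$ and $s+1$ equally between its two edges in level $s$. An unbroken edge of that level then contributes 0 to $-\ln\nu$. A broken one contributes $J-\kappa/2$ if its lower end is occupied, and $J+\kappa/2$ otherwise.

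Now flip layers $s+1,\ldots,y$. Only the contributions of levels $s$ and $y$ change. That of level $y$ falls from $2wJ$ to 0. That of level $s$ was nonnegative, and becomes at most $2w(J-\kappa/2)+2\kappa z$. So the flip multiplies the weight by at least $e^{\kappa w-2\kappa z}$. By injectivity and Jensen's inequality,
\[
1\geq\mu(E)\,\mathbb{E}[e^{\kappa w-2\kappa z}\mid E]\geq\mu(E)\,e^{\kappa w/2}=\mu(E)\,\rho^{-2w}.
\]
The two cases together prove~(\ref{equation:levels}).

\smallskip\noindent\emph{Step 2: the set of broken ordinary edges is $2\rho$-bounded.}
This is a chessboard estimate~\cite{fils}, and we include the argument. For $x\in\mathbb{Z}_{2w}$, each level has exactly one edge between columns $x$ and $x+1$. So a set $U$ of ordinary edges is described by a cyclic sequence $(Y_x)$ of $2w$ sets of levels. Put
\[
\Phi(U)=\mu(\textrm{all edges of }U\textrm{ are broken})/(2\rho)^{|U|}.
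\]
Given the shape on two opposite columns, the two halves of the tube are independent, and their laws are reflections of each other. The Cauchy--Schwarz inequality gives $\Phi(U)^2\leq\Phi(U')\Phi(U'')$, where $U'$ and $U''$ each consist of one half of $U$ together with its reflection. So if $U$ maximizes $\Phi$, then $U'$ and $U''$ do too.

Take a maximizer whose sequence has the longest possible run of equal entries, of length $r$. If $r<2w$, reflecting at an end of the run gives a maximizer with a run of length at least $2\min(r,w)>r$. So the sequence is constant, and~(\ref{equation:levels}) gives $\max\Phi\leq1$.

\smallskip\noindent\emph{Step 3.}
Let $E_1$ be the event that $I_j$ is not clear. Let $E_2$ be its mirror image, that an empty path crosses layers $jB,\ldots,jB+\ell$. If both occur, Lemma~\ref{lemma:cut} gives a contour of at least $\ell$ broken edges that separates the two paths. Both paths meet layer $jB$, so the contour has an edge in level $jB$. Any $\ell$ consecutive edges of the contour starting there are ordinary, since $\ell\leq B/4$. By Step 2, $\mu(E_1\cap E_2)\leq2w\,3^\ell(2\rho)^\ell\leq\eta$. Hence $2\mu(E_1)=\mu(E_1)+\mu(E_2)\leq1+\eta$. \qed
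\end{proof}

\section{Proof of Theorem~\ref{theorem:mixing}}
We define auxiliary block updates, compare each with the kTAM, and show that together they forget the initial configuration.

\subsection{Block updates}
To \emph{search} a band from its bottom layer, mark that layer, and then repeatedly mark all neighbors in the band of marked occupied locations. Searching from the top layer is defined in the same way. A search inspects only the locations it marks, and it determines whether the band is clear.

For $1\leq j\leq m$, search $I_{j-1}$ from the bottom and $I_{j+1}$ from the top. Let $R_j$ be the set of unmarked locations in layers $(j-1)B-\ell,\ldots,(j+1)B$. Then $I_j\subseteq R_j\subseteq\Lambda$, and $R_j$ lies within $3B$ layers.

\begin{definition}
The update $K_j$ does nothing if $I_{j+1}$ is not clear. Otherwise it resamples the configuration in $R_j$ from $\pi$, given the configuration elsewhere.
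\end{definition}

The update does not affect either search. So $K_j$ is the conditional expectation for a partition of the configurations. In particular, it preserves $\pi$ and is a contraction of $L^2(\pi)$. Moreover, $I_j$ is the only band whose clearness it can change.

\begin{lemma}\label{lemma:update}
Suppose $I_{j+1}$ is clear. After $K_j$, the band $I_j$ is clear with probability at least $1/2-\eta$. If $I_{j-1}$ is also clear, the probability is at least $1-\eta$.
\end{lemma}
\begin{proof}
Since $I_{j+1}$ is clear, no occupied location marked in it is adjacent to $R_j$. An occupied location marked in $I_{j-1}$ can be adjacent to $R_j$ only if it lies in layer $(j-1)B$, and then only as a parent. By Theorem~\ref{theorem:factor}(2), the update therefore draws the shape in $R_j$ from $\nu$. If $I_{j-1}$ is clear, then $R_j$ is a pocket, and Lemma~\ref{lemma:pocket} applies.

In general, condition also on the new shape in the layers $y\leq(j-1)B$. The rest of $R_j$ lies strictly between layers $(j-1)B$ and $(j+1)B$, and all its outside neighbors above layer $(j-1)B$ are empty. By monotonicity, its shape is stochastically dominated by the law $\mu$ of Lemma~\ref{lemma:half}. Being clear is a decreasing event, so that lemma gives the bound. \qed
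\end{proof}

\begin{lemma}\label{lemma:compare}
In $L^2(\pi)$ we have $\|f-K_jf\|^2\leq e^{\mathcal{O}(B)}\mathcal{E}(f)$, with a constant that depends only on $q$ and $\Gse$.
\end{lemma}
\begin{proof}
Fix a class of the partition with more than one element, and let $\pi'$ be $\pi$ conditioned on it. The class consists of all ways to fill one set $R_j$. List that set column by column as $v_1,\ldots,v_r$. Each initial segment of the list is joined to the rest of it by at most $9B$ edges.

For $\alpha$ and $\beta$ in the class, let $\zeta_i$ agree with $\beta$ on $v_1,\ldots,v_i$ and with $\alpha$ elsewhere. Let $\zeta_i'$ be the opposite mixture. For each $i$, the map $(\alpha,\beta)\mapsto(\zeta_i,\zeta'_i)$ is a bijection. Only the bonds across the cut differ between the two pairs, so
\[
\pi'(\alpha)\pi'(\beta)\leq e^{18B\Gse}\pi'(\zeta_i)\pi'(\zeta_i').
\]
Write $f(\alpha)-f(\beta)$ as a telescoping sum along $\zeta_0,\ldots,\zeta_r$. By Cauchy--Schwarz,
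\[
\Var_{\pi'}(f)\leq r\,e^{18B\Gse}\sum_{\zeta,\chi}\pi'(\zeta)\big(f(\zeta)-f(\chi)\big)^2,
\]
where $\zeta$ and $\chi$ range over the pairs in the class that differ at one location. Such a change is an addition, a removal, or a removal followed by an addition. Each of these changes $\pi'$ by a bounded factor. So the last sum, multiplied by the probability of the class, is at most a constant times the part of $\mathcal{E}(f)$ that comes from transitions inside the class. Sum over the classes, and use $r\leq N\leq e^B$. \qed
\end{proof}

\subsection{Melting and coupling}
Let $\mathcal{P}$ be the following Markov operator. First apply $4m^4$ updates with independent uniform indices. Then apply $K_1,\ldots,K_m$ in order.

\begin{lemma}\label{lemma:couple}
From any two configurations, the outcomes of $\mathcal{P}$ can be coupled to agree with probability at least $1/(125m^2)$.
\end{lemma}
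\begin{proof}
\emph{First phase.} Alongside one copy, run a walk $Z$ on $\{0,\ldots,m\}$, starting at $m$. When index $j$ is chosen and $Z\in\{j-1,j\}$, toss a fair coin, and set $Z=j-1$ on heads and $Z=j$ on tails. Otherwise leave $Z$ alone.

We maintain the invariant that $I_i$ is clear for all $i>Z$. An update with $j<Z$ cannot violate it. If $j\geq Z+2$, then both $I_{j-1}$ and $I_{j+1}$ are clear, so it fails with probability at most $\eta$ by Lemma~\ref{lemma:update}. If $j\in\{Z,Z+1\}$, the same lemma lets us couple the coin so that heads occurs with $I_j$ not clear with probability at most $\eta$.

The walk moves to each neighbor with probability $1/(2m)$. Its stationary law is uniform, its eigenvalues are nonnegative, and its spectral gap is $(1-\cos\frac{\pi}{m+1})/m\geq1/(2m^3)$. After $4m^4$ steps it is therefore at 0 with probability at least $1/(2m+2)$. So $I_1,\ldots,I_{m+1}$ are all clear with probability at least $1/(4m)-4m^4\eta\geq1/(5m)$. Run the two copies independently. With probability at least $1/(25m^2)$, this happens in both.

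\smallskip\noindent\emph{Second phase.} We maintain the invariant that, before $K_j$, the bands $I_1,\ldots,I_{m+1}$ are clear in both copies, and the copies agree on the layers $y\leq(j-1)B$.

Let $j<m$. Apply $K_j$ independently to the two copies, obtaining $\alpha$ and $\alpha'$. Let $W$ be the least set that contains all layers $y\geq(j+1)B-\ell$, and contains all neighbors of each of its members that is occupied in $\alpha$ or in $\alpha'$. Whether $W$ equals a given set depends only on the two configurations on that set.

Suppose $W$ lies above layer $jB$, and condition on $W$ and its contents. The set $R_j\setminus W$ is the same in both copies. Its neighbors in $W$ are empty in both, and the copies agree at its other outside neighbors. So $\alpha$ and $\alpha'$ have the same conditional law on $R_j\setminus W$. We may therefore overwrite $\alpha'$ with $\alpha$ there, without changing the law of $\alpha'$. The copies now agree on the layers $y\leq jB$. If $I_j$ is clear in $\alpha$, the invariant is restored.

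We estimate the probability of this. Before overwriting, $I_j$ is clear in both copies with probability at least $(1/2-\eta)^2$ if $j=1$, and at least $1-2\eta$ if $j>1$. In that case, condition in each copy on the layers below $I_j$, and on the search of $I_j$ from the bottom. What remains of $R_j$ is a pocket containing layers $jB+1,\ldots,(j+1)B-\ell-1$. If $W$ reaches layer $jB$, then a path of locations, each occupied in $\alpha$ or $\alpha'$, crosses all these layers. There are at least $\ell+1$ of them, so by Lemma~\ref{lemma:pocket} this has probability at most $\eta$.

Thus the invariant survives until $j=m$ with probability at least $1/4-3m\eta\geq1/5$. At that point $R_m$ contains all of $\Lambda$ above layer $(m-1)B$. The copies have the same set $R_m$ and agree outside it, so we resample them identically. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:mixing}]
Let $f$ have mean zero. By Lemma~\ref{lemma:couple}, each application of $\mathcal{P}$ multiplies $\max f-\min f$ by at most $1-1/(125m^2)$. Initially this difference is at most $2\|f\|/\sqrt{\pi_{\min}}$. Since $\mathcal{P}$ preserves the mean, $\|\mathcal{P}^kf\|\leq\|f\|/2$ for some $k=\mathcal{O}(m^2N)$.

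The operator $\mathcal{P}^k$ is an average of products of at most $5km^4$ updates, each a contraction. Telescoping each product gives
\[
\tfrac12\|f\|\leq\|f-\mathcal{P}^kf\|\leq5km^4\max_j\|f-K_jf\|.
\]
By Lemma~\ref{lemma:compare} and $m\leq N\leq e^B$, we obtain $\Var_\pi(f)\leq e^{\mathcal{O}(B)}\mathcal{E}(f)$. The statement about total variation follows from $\pi_{\min}\geq e^{-\mathcal{O}(N)}$. \qed
\end{proof}

\section{Proof of Theorem~\ref{theorem:faults}}
Let $F$ be the largest $j$ for which $I_j$ is not clear, so that $0\leq F\leq m$.

\begin{lemma}\label{lemma:front}
For $1\leq k\leq m$, we have $\pi(F>m-k)\leq k/(m+1)+1/N$.
\end{lemma}
\begin{proof}
Put $p_j=\pi(F=j)$. For $j\geq1$, let $u$ be the probability that $I_{j+1},\ldots,I_{m+1}$ are clear and $I_{j-1}$ is not. Since $K_j$ preserves $\pi$, Lemma~\ref{lemma:update} gives
\[
p_j\leq\eta+(1/2+\eta)u\qquad\textrm{and}\qquad p_{j-1}\geq(1/2-\eta)u.
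\]
So the sequence $p_j-3j\eta$ is nonincreasing. Its sum is at most 1, so its last $k$ terms sum to at most $k/(m+1)$. Hence $\pi(F>m-k)\leq k/(m+1)+3m^2\eta$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:faults}]
Let $\mathcal{G}$ be the event that, for each $1\leq i\leq k$, no empty path crosses layers $iB,\ldots,iB+\ell$. Reflect the whole tube by $y\mapsto(m+1)B-y$, shifting $x$ by one if parity requires it, and exchange occupied and empty. This preserves $\nu$ and maps $\mathcal{G}$ to the event $F\leq m-k$. Lemma~\ref{lemma:front} gives the bound on $\pi(\mathcal{G})$.

Assume $\mathcal{G}$, and let $C$ be an empty cluster that meets a layer $y$ with $(i-1)B<y\leq iB$, where $i\leq k$. Then $C$ reaches neither layer $iB+\ell$ nor layer $\max(0,(i-2)B)$. So it spans at most $3B$ layers, and is an island in $\Lambda$. This proves the first statement.

We claim that every edge from $C$ to an occupied location $v$ lies in a coast. If $v$ is outside the hull of $C$, the edge is in the coast of $C$. Otherwise the cluster $C'$ of $v$ lies inside that hull, and is an island too. A line going up from a highest location of $C$ joins $C$ to infinity and avoids $C'$. So $C$ is outside the hull of $C'$, and the edge is in the coast of $C'$.

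Generate the tiles as in Theorem~\ref{theorem:factor}(1). Call an edge between two occupied locations \emph{noisy} if its input glue was drawn uniformly rather than copied. Given the shape, such edges are noisy independently, with probability $1/\lambda\leq\rho$. By Lemma~\ref{lemma:islands}, the set of edges that are noisy or lie in a coast is therefore $2\rho$-bounded.

A location filled by the completion is never a fault. So every fault is occupied in $\alpha$, and has either an empty parent or a noisy edge to a parent. On $\mathcal{G}$, each fault in the first $kB$ layers thus has a parent edge in that $2\rho$-bounded set. Distinct locations have distinct parent edges. Summing over the $2^{|U|}$ choices of edges gives the bound $(4\rho)^{|U|}=\varepsilon^{|U|}$. \qed
\end{proof}
\end{document}
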